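# Superincreasing sizes and the exactness of the gangster relaxation for graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation of Wolkowicz and Zhao bounds the cheapest partition of a graph into $k$ sets of prescribed sizes. All of its linear constraints are equations. We ask for which sizes it can prove that a well-separated partition is optimal. For $k\geqslant3$ and sizes not all 1, it does so on every sufficiently separated weighted graph if and only if the sizes are *superincreasing*: in decreasing order, each exceeds the sum of those after it.

The same condition governs the planted partition model with $k\geqslant3$ fixed proportions and logarithmic degrees. If it fails, then with high probability the planted partition does not solve the relaxation. If it holds, there is a sharp threshold, given by a semidefinite program whose size depends only on $k$. This threshold is the information-theoretic one when the ratio of the two edge probabilities is large enough, but not in general. We also determine which size vectors give bounds that agree up to a constant factor on all graphs with nonnegative weights.

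*MSC:* 90C22; 90C27; 05C80

*Keywords:* Graph partitioning; Gangster operator; Exact relaxations; Planted partitions

## 1. Introduction

In this paper we study how the semidefinite programming (SDP) relaxation of Wolkowicz and Zhao [14] depends on the prescribed sizes. The relaxation was designed to handle arbitrary sizes. A minimal test of it is a graph made of well-connected clusters of exactly those sizes, joined by very light edges. For which sizes does the relaxation always pass this test?

The answer is arithmetic. The sizes $(60,30,10)$ pass, and the sizes $(45,35,20)$ do not. Sizes that can be the side lengths of a closed polygon give the relaxation fractional solutions that are constant on the clusters, and arbitrarily light edges can exploit them. If instead each size exceeds the sum of the later ones, the size constraints and the gangster constraints fix the clusters one at a time.

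### 1.1. Background

Let $G$ have $n$ nodes, a nonnegative weighted adjacency matrix $A$ with zero diagonal, and Laplace matrix $L$. Let $m_1\geqslant\dots\geqslant m_k\geqslant1$ sum to $n$, and put $p=m/n$. A partition $V_1,\dots,V_k$ with these sizes has an $n\times k$ incidence matrix $X=(x_{ia})$ and cut weight $w(X)=\frac12\operatorname{trace}X^tLX$. The least cut weight is $w^*$.

The relaxation (RGP) of [14] replaces the lifted matrix $Y_X=\binom{1}{\operatorname{vec}X}\binom{1}{\operatorname{vec}X}^t$ by a positive semidefinite matrix $Y$. We write $\mu_p(G)\leqslant w^*$ for its value. After facial reduction, its only linear constraints are $Y_{00}=1$ and the $n\binom k2$ gangster equations.

Sotirov compared this relaxation, and its strengthening by $Y\geqslant0$, with smaller relaxations for equal sizes [11], general sizes [12] and two sets [13]. See [9] for recent computations.

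Exactness has mostly been studied for planted partitions, where Abbe and Sandon [2] found the information-theoretic threshold. Hajek, Wu and Xu [7] reached it with an SDP for two sets of any proportions. It was reached for $k$ equal sets in [3,7]. The closest result to ours is that of Perry and Wein [10], who reached it for $k$ sets of any fixed proportions. For $k\geqslant3$, all these programs impose $\binom n2$ entrywise inequalities.

The result of [10] carries over to (RGP) with $Y\geqslant0$ added; see Remark 5.1. We determine when these inequalities can be omitted. To our knowledge, no SDP without linear inequalities was previously known to reach the threshold in this model for $k\geqslant3$.

### 1.2. Outline

The main results are Theorem 4.1, on separated partitions, and Theorems 5.1 and 5.2, on planted partitions. Section 2 gives an optimality condition. Section 3 separates the sizes into a rigid head and a flexible tail, and shows that the head determines the bound up to a constant factor. Section 4 treats separated partitions, and Section 5 treats random graphs.

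## 2. A preliminary optimality condition

We use $i,j$ for nodes and $a,b,c$ for sets. Write $Y$ as the Gram matrix of vectors $v_0$ and $v_{ia}$. The constraints of (RGP) [14, (2.4)] become

$$|v_0|=1,\qquad \langle v_{ia},v_{ib}\rangle=0\ \ (a\ne b),\qquad \sum_av_{ia}=v_0,\qquad \sum_iv_{ia}=m_av_0. \tag{2.1}$$

The second condition is the gangster constraint. The arrow constraint $|v_{ia}|^2=\langle v_{ia},v_0\rangle$ follows from (2.1). We call a solution of (2.1) a *$p$-configuration*. Its objective value is

$$f(v)=\frac12\sum_{i<j}A_{ij}\sum_a|v_{ia}-v_{ja}|^2=\sum_{i<j}A_{ij}\Big(1-\sum_a\langle v_{ia},v_{ja}\rangle\Big). \tag{2.2}$$

Fix a partition $X$. Let $a(i)$ be the index of the set containing $i$, let $d_{ib}$ be the weight from $i$ to $V_b$, and put $d_i=(d_{ib})_b$. With $e$ the vector of ones, let

$$\mathscr U=\{U\in\mathbb R^{n\times k}:Ue=0,\ U^te=0\}.$$

The rows of $U$ are denoted $U_i$, and $\|U\|$ is its Frobenius norm. Consider $\pi\in\mathbb R^k$ and quadratic forms $Q_i$ on $e^\perp\subset\mathbb R^k$ satisfying

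$$Q_i(e_b-e_a)=g_{ib}:=d_{ia}-d_{ib}+\pi_a-\pi_b\qquad(a=a(i),\ b\ne a). \tag{2.3}$$

This prescribes only the diagonal of $Q_i$ in the basis $(e_b-e_a)_{b\ne a}$. Put

$$M(U)=\sum_iQ_i(U_i)-\tfrac12\operatorname{trace}U^tAU.$$

We call $(\pi,Q)$ a *certificate* if $M\succeq0$ on $\mathscr U$. Forms are extended to vector-valued arguments by summing over coordinates. The associated bilinear forms then satisfy $Q(\xi\otimes u,\xi'\otimes u')=\langle\xi,\xi'\rangle Q(u,u')$.

**Lemma 2.1.**

1. *If (2.3) holds, $v$ is a $p$-configuration and $U_{ib}=v_{ib}-x_{ib}v_0$, then $f(v)-w(X)=M(U)$.*
2. *$Y_X$ is optimal for (RGP) if and only if a certificate exists. If $M\succ0$ on $\mathscr U$, it is the only optimum.*

**Proof.** We have $U_i=\sum_{b\ne a(i)}v_{ib}\otimes(e_b-e_{a(i)})$. Let $P_{ib}=\langle U_{ib},v_0\rangle$, so that $P\in\mathscr U$. The gangster and arrow constraints give

$$Q_i(U_i)=\sum_{b\ne a(i)}g_{ib}P_{ib}=-\langle d_i+\pi,P_i\rangle.$$

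The terms in $\pi$ cancel on summing over $i$. Expanding (2.2) gives

$$f(v)-w(X)=-\sum_i\langle d_i,P_i\rangle-\tfrac12\operatorname{trace}U^tAU.$$

This proves part 1. Each coordinate of $U$ lies in $\mathscr U$, so sufficiency and uniqueness in part 2 follow.

Conversely, the facially reduced problem is strictly feasible [14, Theorem 4.1]. Its dual [14, (4.4)] therefore attains the value $\mu_p(G)$. The optimal gangster multipliers give quadratic forms $\Gamma_i$ on $\mathbb R^k$, with zero diagonal, such that

$$\tfrac12\operatorname{trace}\tilde X^tL\tilde X+\sum_i\Gamma_i(\tilde X_i)\geqslant\mu_p(G)\qquad(\tilde X\in X+\mathscr U).$$

Since $|\tilde X_i|^2=1-\sum_{b\ne c}\tilde x_{ib}\tilde x_{ic}$, the nonconstant contribution of the diagonal of $L$ can be absorbed into the $\Gamma_i$. If $\mu_p(G)=w(X)$, the inequality becomes

$$\sum_i\big(2\Gamma_i(e_{a(i)},U_i)-\langle d_i,U_i\rangle\big)+\sum_i\Gamma_i(U_i)-\tfrac12\operatorname{trace}U^tAU\geqslant0\qquad(U\in\mathscr U).$$

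Hence the quadratic part is nonnegative and the linear part vanishes on $\mathscr U$. The latter means that there is a single $\pi$ with $2\Gamma_i(e_{a(i)},u)=\langle d_i+\pi,u\rangle$ for all $i$ and all $u\in e^\perp$. For $a=a(i)$ we obtain

$$\Gamma_i(e_b-e_a)=-2\Gamma_i(e_a,e_b-e_a)=g_{ib}.$$

Take $Q_i=\Gamma_i|_{e^\perp}$. □

Testing a certificate on the matrix whose only nonzero rows are $U_i=u$ and $U_j=-u$ gives

$$Q_i(u)+Q_j(u)+A_{ij}|u|^2\geqslant0\qquad(i\ne j,\ u\in e^\perp). \tag{2.4}$$

## 3. Geometry

Put $r_a=\sum_{b>a}p_b$. Let $h\in\{0,\dots,k\}$ be the largest integer such that $p_a>r_a$ for all $1\leqslant a\leqslant h$. We call $(p_1,\dots,p_h)$ the *head* of $p$, and $T=\{h+1,\dots,k\}$ the *tail*. Thus $p$ is superincreasing exactly when $T$ is empty.

Suppose that $T$ is not empty. The numbers $q_a=p_a/r_h$, $a\in T$, sum to 1 and are at most $\frac12$. They are therefore the sides of a closed, possibly degenerate, polygon. Fix unit vectors $z_a$ and vectors $\kappa_a$, for $a\in T$, with

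$$\sum_{a\in T}q_az_a=0,\qquad \langle\kappa_a,\kappa_b\rangle=q_a\delta_{ab}-q_aq_b. \tag{3.1}$$

The $\kappa_a$ exist because $\operatorname{Diag}(q)-qq^t\succeq0$, and they sum to zero.

**Theorem 3.1.** *Let $np$ and $np'$ be size vectors with $k$ and $k'$ entries.*

1. *If $p$ and $p'$ have the same head, then every nonnegatively weighted graph on $n$ nodes satisfies $\mu_p(G)/k'\leqslant\mu_{p'}(G)\leqslant k\,\mu_p(G)$.*
2. *Otherwise, there is a graph on $n$ nodes for which exactly one of the two bounds is zero.*

**Proof.** Primes mark the objects belonging to $p'$.

*Part 1.* We may assume that both tails are nonempty, since otherwise $p=p'$. Given a $p$-configuration, put

$$t_i=\sum_{a\in T}v_{ia},\qquad y_i=\sum_{a\in T}v_{ia}\otimes z_a.$$

Then $|y_i|=|t_i|$, $\sum_it_i=nr_hv_0$ and $\sum_iy_i=0$. Keep $v_0$ and the vectors $v_{ia}$ with $a\leqslant h$. For $b\in T'$ set

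$$v'_{ib}=q'_bt_i\oplus(y_i\otimes\kappa'_b). \tag{3.2}$$

By (3.1), $\langle v'_{ib},v'_{ic}\rangle=q'_b\delta_{bc}|t_i|^2$ for $b,c\in T'$. These vectors are orthogonal to $v_{ia}$ for $a\leqslant h$, and both sums in (2.1) are correct. So $v'$ is a $p'$-configuration. Moreover,

$$\sum_{b\in T'}|v'_{ib}-v'_{jb}|^2=|q'|^2|t_i-t_j|^2+(1-|q'|^2)|y_i-y_j|^2\leqslant k\sum_{a\in T}|v_{ia}-v_{ja}|^2.$$

Thus $\mu_{p'}\leqslant k\mu_p$. The other inequality follows by symmetry.

*Part 2.* Let $l$ be the first position at which the heads differ, where one of them may have ended. After exchanging $p$ and $p'$ if necessary, $l\leqslant h$ and $p_l>p'_l$. Let $G$ consist of disjoint cliques of sizes $np_a$, so that $\mu_p(G)=0$.

A $p'$-configuration of value zero is constant on each clique. Its vectors $\hat v_{ab}$ on clique $a$ satisfy $\sum_ap_a\hat v_{ab}=p'_bv_0$. Let $c\leqslant l$, and suppose inductively that $\hat v_{ab}=\delta_{ab}v_0$ whenever $\min(a,b)<c$.

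If $c\leqslant h'$, the unit vectors $y_a=2\hat v_{ac}-v_0$ satisfy

$$\sum_{a\geqslant c}p_ay_a=(2p'_c-r_{c-1})v_0,$$

with a positive coefficient on the right. The left side has norm at least $2p_c-r_{c-1}$. For $c=l$ this is a contradiction. For $c<l$, equality in the triangle inequality forces $y_c=v_0$ and $y_a=-v_0$ for $a>c$. Since $\sum_b|\hat v_{cb}|^2=1$, the induction continues.

The remaining case is $c=l=h'+1$. The vectors $y_a=\sum_{b\in T'}\hat v_{ab}\otimes z'_b$, $a\geqslant l$, are then unit vectors with $\sum_{a\geqslant l}p_ay_a=0$. This contradicts $p_l>r_l$. □

In particular, if $n$ is even and $m_1\leqslant n/2$, the bound is at most twice the bound for two equal halves.

To withstand perturbations, the rigidity of the head must be expressed by dual variables. Let

$$\mathscr B=\{B\in\mathbb R^{k\times k}:Be=0,\ B^tp=0\},$$

so that $XB\in\mathscr U$ for $B\in\mathscr B$. A *stress* with *potential* $\sigma\in\mathbb R^k$ is a family of quadratic forms $S_1,\dots,S_k$ on $e^\perp$ with $S_a(e_b-e_a)=\sigma_a-\sigma_b$. Its *energy* is

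$$F(B)=\sum_ap_aS_a(B_a).$$

The terminology, and the use of a nested sequence of stresses, come from rigidity theory [5]. We also use Finsler's lemma: if $F\succeq0$ and $F'\succ0$ on the kernel of $F$, then $\lambda F+F'\succ0$ for all large $\lambda$.

**Lemma 3.1.** *If $p$ is superincreasing, there is a stress $S^*$ whose energy is positive definite on $\mathscr B$. Its potential can be chosen so that $\sigma^*_{a+1}-\sigma^*_a\geqslant p_a-p_{a+1}$ for all $a<k$, with equality for $a=k-1$.*

**Proof.** Choose $\delta>0$ with $(1+\delta)r_c<p_c$ for all $c$. For $c<k$ define

$$S^c_a(u)=u_c^2\quad(a\ne c),\qquad S^c_c(u)=-(1+\delta)u_c^2+\delta\sum_{b\ne c}u_b^2.$$

This is a stress with potential $-e_c$. Let $F_c$ be its energy, and let $\mathscr B_c$ consist of the $B\in\mathscr B$ whose first $c-1$ rows and columns vanish.

On $\mathscr B_c$ we have $p_cB_{cc}=-\sum_{a>c}p_aB_{ac}$. The Cauchy–Schwarz inequality gives

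$$F_c(B)\geqslant\Big(1-\frac{(1+\delta)r_c}{p_c}\Big)\sum_{a>c}p_aB_{ac}^2+\delta p_c\sum_{b>c}B_{cb}^2.$$

So $F_c\succeq0$ on $\mathscr B_c$, with kernel $\mathscr B_{c+1}$. Also $\mathscr B_k=\{0\}$.

Put $\lambda_k=0$ and $\lambda_{k-1}=p_{k-1}-p_k$. For $c=k-2,\dots,1$, Finsler's lemma gives $\lambda_c\geqslant\lambda_{c+1}+p_c-p_{c+1}$ such that $\sum_{c\leqslant a<k}\lambda_aF_a\succ0$ on $\mathscr B_c$. Take $S^*=\sum_{c<k}\lambda_cS^c$, whose potential is $-\lambda$. □

## 4. The exactness theorem

We first show that a nonempty tail forces a strong regularity condition on the cut edges. Let $w_{ab}$ be the total weight between $V_a$ and $V_b$, let $d_{\max}$ be the largest weighted degree, and put

$$\varepsilon=\min_{\eta\in\mathbb R}\sum_{a<b}|w_{ab}-\eta m_am_b|.$$

**Lemma 4.1.** *Suppose that $k\geqslant3$ and $p$ is not superincreasing. There are a constant $C$ and a nonzero $\ell\in\mathbb R^k$ with $\ell_1=0$, depending only on $p$, with the following property. For $i\in V_1$, let $s_i$ be $\langle\ell,d_i\rangle$ minus its average over $V_1$, and put $\Phi=\sum_{i\in V_1}s_i^2$. If $Y_X$ is optimal for (RGP), then*

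1. *$\varepsilon=0$ implies $\Phi=0$;*
2. *$m_k\geqslant2$ implies $\Phi\leqslant Cd_{\max}\varepsilon$.*

**Proof.** Fix a certificate. Apply (3.2), with $p'=p$, to the configuration of $X$. The result is constant on each $V_a$, with vectors

$$\hat v_{ab}=q_bv_0\oplus(z_a\otimes\kappa_b)\quad(a,b\in T),\qquad \hat v_{ab}=\delta_{ab}v_0\quad\text{otherwise}.$$

Let $U^0$ have the row $R_a=(\hat v_{ab}-\delta_{ab}v_0)_b$ at each node of $V_a$. Put $Z_{ab}=\sum_c\langle\hat v_{ac},\hat v_{bc}\rangle$.

By (2.1), $Z_{aa}=1$, $|Z_{ab}|\leqslant1$ and $m^tZm=|m|^2$. Hence $\sum_{a<b}m_am_bZ_{ab}=0$, and Lemma 2.1 gives

$$0\leqslant M(U^0)=-\sum_{a<b}w_{ab}Z_{ab}\leqslant\varepsilon. \tag{4.1}$$

Next define $\Xi=\sum_{b\ne1}\xi_b\otimes(e_b-e_1)$, where the nonzero $\xi_b$ are

$$\xi_k=v_0\quad\text{if }h\geqslant1,\qquad\qquad \xi_2=\hat v_{12}/q_2,\quad \xi_3=-\hat v_{13}/q_3\quad\text{if }h=0.$$

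In both cases, $\xi_b$ is orthogonal to $\xi_c$ and to $\hat v_{1c}$ for $c\notin\{1,b\}$. Put $\omega_b=\langle\xi_b,\hat v_{1b}\rangle$. For $i\in V_1$,

$$Q_i(\Xi,R_1)=\sum_{b\ne1}g_{ib}\omega_b,\qquad\langle\Xi,R_1\rangle=2\sum_{b\ne1}\omega_b.$$

It follows that

$$Q_i(\Xi,R_1)-\tfrac12\sum_cd_{ic}\langle\Xi,R_c\rangle=\langle\ell,d_i\rangle+\text{a term independent of }i, \tag{4.2}$$

where $\ell_1=0$ and $\ell_c=-\omega_c-\frac12\langle\Xi,R_c\rangle$ for $c\ne1$.

We check that $\ell\ne0$. If $h\geqslant1$, then $\ell_k=(1-q_k)/2>0$. If $h=0$, put $\zeta=\langle z_1,z_2\rangle$. By (3.1), $\langle\hat v_{1b},\hat v_{2c}\rangle/q_b=(1-\zeta)q_c+\zeta\delta_{bc}$. Therefore

$$\langle\Xi,R_2\rangle=(1-\zeta)(q_2-q_3)-1\geqslant-1.$$

Since $\omega_2=1$, we get $\ell_2\leqslant-\frac12$.

Now let $U$ have rows $s_i\Xi$ on $V_1$ and zero elsewhere. Its coordinates lie in $\mathscr U$, and (4.2) gives $M(U,U^0)=\Phi$. By Cauchy–Schwarz and (4.1),

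$$\Phi^2\leqslant\varepsilon M(U).$$

This proves part 1. If $m_k\geqslant2$, apply (2.4) to two nodes of $V_b$, with $u=e_1-e_b$. It gives $\pi_1-\pi_b\leqslant2d_{\max}$, so $g_{ib}\leqslant3d_{\max}$ on $V_1$. The spectral norm of $A$ is at most $d_{\max}$, and hence $M(U)\leqslant4d_{\max}\Phi\sum_b|\xi_b|^2$. This proves part 2. □

Let $\gamma$ be the least second Laplace eigenvalue among the induced subgraphs $G[V_a]$ with $m_a\geqslant2$. Let $\Delta=\max_i\sum_{b\ne a(i)}d_{ib}$. We call $X$ *$K$-separated* if $\gamma>K\Delta$.

**Theorem 4.1.** *Let $k\geqslant3$ and $m_1\geqslant2$.*

1. *If $p$ is superincreasing, there is a constant $K$, depending only on $p$, such that $Y_X$ is the unique optimum of (RGP) whenever $X$ is $K$-separated.*
2. *Otherwise, for every $K$ there is a nonnegatively weighted graph with a $K$-separated optimal partition and $\mu_p(G)<w^*$.*

**Proof.** *Part 1.* Choose $c_0,C_0>0$ so that $S^*$ has energy at least $c_0\sum_ap_a|B_a|^2$ on $\mathscr B$, and $S^*_a(u)\geqslant-C_0|u|^2$. Put $t=\gamma/(2c_0+2C_0)$ and $\pi=t\sigma^*$. For $i\in V_a$ set

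$$Q_i(u)=\tfrac12d_{ia}|u|^2-\sum_{b\ne a}d_{ib}u_b^2+tS^*_a(u).$$

These forms satisfy (2.3). Write $U\in\mathscr U$ as $XB+U^\perp$, where $B_a$ is the mean of the rows of $U$ over $V_a$. Then $B\in\mathscr B$.

The first terms of the $Q_i$, together with the uncut edges, contribute at least $\frac\gamma2\|U^\perp\|^2$ to $M(U)$. The second terms and the cut edges contribute at least $-\frac32\Delta\|U\|^2$. In the stress terms, the cross terms between $XB$ and $U^\perp$ vanish. Hence

$$M(U)\geqslant\big(\tfrac\gamma2-tC_0\big)\|U^\perp\|^2+tc_0\|XB\|^2-\tfrac32\Delta\|U\|^2=\big(tc_0-\tfrac32\Delta\big)\|U\|^2.$$

So $K=3(c_0+C_0)/c_0$ suffices.

*Part 2.* Choose $c$ with $\ell_c\ne0$, and choose two nodes $i,j\in V_1$. Give weight 1 to all pairs inside the sets. Give weight $2\eta$ to the pairs joining $i$ to $V_c$, weight 0 to those joining $j$ to $V_c$, and weight $\eta>0$ to all other pairs.

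Then $\varepsilon=0$ and $\Phi>0$, so $\mu_p(G)<w(X)$ by Lemma 4.1. Every partition other than a relabelling of $X$ cuts an edge of weight 1. For small $\eta$, therefore, $X$ is both optimal and $K$-separated. □

Part 1 is a local stability statement of the kind studied by Cifuentes, Agarwal, Parrilo and Thomas [4], with a constant independent of $n$.

## 5. Random graphs

Fix $k\geqslant3$, a rational vector $p$, and constants $\alpha>\beta>0$. Let $n\to\infty$ with $np$ integral, and write $N=\log n$. Given a partition $X$, join pairs independently, with probability $\alpha N/n$ inside the sets and $\beta N/n$ between them. "With high probability" means with probability tending to 1.

**Theorem 5.1.** *If $p$ is not superincreasing, then for all $\alpha>\beta>0$ we have $\mu_p(G)<w(X)$ with high probability.*

**Proof.** Since $\ell_1=0$, the variables $\langle\ell,d_i\rangle$, $i\in V_1$, are independent and identically distributed. Their variance is asymptotic to $\beta N\sum_cp_c\ell_c^2$, and their fourth central moment is $O(N^2)$. By Chebyshev's inequality, $\Phi\geqslant c_0nN$ with high probability, for some $c_0>0$.

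Each $w_{ab}$ has mean $\beta Nm_am_b/n$ and variance $O(nN)$. So $\varepsilon\leqslant\sqrt nN$ with high probability. Chernoff's bound gives $d_{\max}=O(N)$ with high probability. These estimates violate part 2 of Lemma 4.1. □

We turn to superincreasing sizes. Call a stress *admissible* if

$$F\succeq0\ \text{ on }\mathscr B,\qquad S_a(u)+\tfrac12p_a|u|^2\geqslant0\quad\text{for all }a\text{ and }u\in e^\perp.$$

Let $\Sigma(p)$ be the set of potentials of admissible stresses. It contains 0, and its elements satisfy $\sigma_b-\sigma_a\leqslant p_a$. For $a\ne b$ define

$$\psi_{ab}(t)=\alpha p_a(1-e^{-t})-\beta p_b(e^t-1),\qquad \theta_{ab}=\max_{t>0}\frac{\psi_{ab}(t)-1}{t},$$

$$\Lambda_{ab}(\sigma)=\theta_{ab}-\beta(p_a-p_b)+(\alpha-\beta)(\sigma_a-\sigma_b),\qquad \Theta=\sup_{\sigma\in\Sigma(p)}\ \min_{a\ne b}\Lambda_{ab}(\sigma).$$

Thus $\Theta$ is the value of an SDP whose size depends only on $k$.

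The following estimates are standard. The decoupling in part 3 is that of [1,7].

**Lemma 5.1.** *With high probability:*

1. *uniformly over $U\in\mathscr U$,*
$$\operatorname{trace}U^tAU=(\alpha-\beta)\frac Nn\sum_a\Big|\sum_{i\in V_a}U_i\Big|^2+o(N)\|U\|^2;$$
2. *$\sum_i|d_i-\mathbb Ed_i|=o(nN)$;*
3. *for $a\ne b$, the two smallest of the numbers $d_{ia}-d_{ib}$, $i\in V_a$, are $(\theta_{ab}+o(1))N$.*

**Proof.** For independent edges with probabilities $O(N/n)$, the spectral norm of $A-\mathbb EA$ is $O(\sqrt N)$ with high probability [8, Theorem 5.2]. This gives part 1. Part 2 follows from $\mathbb E|d_i-\mathbb Ed_i|=O(\sqrt N)$ and Markov's inequality.

For part 3, we have $\mathbb Ee^{-t(d_{ia}-d_{ib})}=n^{-\psi_{ab}(t)+o(1)}$. For any $x<\theta_{ab}$, Chernoff's bound and a union bound exclude values below $xN$.

Now let $\theta_{ab}<x<x'<\psi'_{ab}(0)$. The maximum $I(x)=\max_t(\psi_{ab}(t)-tx)$ is attained at some $t>0$, so $I(x)<1$. Fix $H\subset V_a$ with $\lfloor n/N^2\rfloor$ nodes, and compute $d_{ia}-d_{ib}$ for $i\in H$ while ignoring the edges inside $H$. The resulting variables are independent and have the same exponent $\psi_{ab}$.

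By the Gärtner–Ellis theorem [6, Theorem 2.3.6], each is below $x'N$ with probability at least $n^{-I(x)-o(1)}$. With high probability, at least two of them are. The first two such nodes are chosen independently of the edges inside $H$, so they have no neighbour in $H$ with probability $1-O(1/N)$. □

**Theorem 5.2.** *Let $p$ be superincreasing. If $\Theta>0$, then with high probability $Y_X$ is the unique optimum of (RGP). If $\Theta<0$, then with high probability $\mu_p(G)<w(X)$.*

**Proof.** We work on the event of Lemma 5.1. Both directions use the substitution

$$\frac\pi N=(\alpha-\beta)\sigma-\beta p,\qquad \bar Q_a(u)=(\alpha-\beta)\big(S_a(u)+\tfrac12p_a|u|^2\big). \tag{5.1}$$

Under it, $\min_{i\in V_a}g_{ib}=(\Lambda_{ab}(\sigma)+o(1))N$. Moreover, $S$ is a stress with potential $\sigma$ exactly when

$$\bar Q_a(e_b-e_a)=\alpha p_a-\beta p_b+(\pi_a-\pi_b)/N\qquad(a\ne b). \tag{5.2}$$

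*Suppose that $\Theta>0$.* Take an admissible stress with all $\Lambda_{ab}>0$, and replace it by $(1-\delta)S+\delta^2S^*$ for a small $\delta>0$. Then all $\Lambda_{ab}$ remain positive, each $\bar Q_a\succ0$, and $F\succ0$ on $\mathscr B$.

For any $U=XB+U^\perp$ with rows in $e^\perp$, decomposed as before, put

$$M_0(U)=\sum_i\bar Q_{a(i)}(U_i)-\frac{\alpha-\beta}{2n}\sum_a\Big|\sum_{i\in V_a}U_i\Big|^2=\sum_i\bar Q_{a(i)}(U_i^\perp)+(\alpha-\beta)nF(B).$$

Finsler's lemma gives constants $c_0,C_0>0$, independent of $n$, with

$$M_0(U)\geqslant c_0\|U\|^2-\frac{C_0}n\Big|\sum_iU_i\Big|^2. \tag{5.3}$$

All but $o(n)$ nodes satisfy $|d_i-\mathbb Ed_i|=o(N)$ uniformly; call them typical. For a typical node, (5.2) lets us satisfy (2.3) with $Q_i=N(\bar Q_{a(i)}+o(1))$. For any other node, take $Q_i$ diagonal in the basis $(e_b-e_{a(i)})_{b\ne a(i)}$. Since all $\Lambda_{ab}>0$, we then have $Q_i(u)\geqslant c_0N|u|^2$, after decreasing $c_0$.

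Split $U\in\mathscr U$ as $U'+U''$, with $U'$ supported on the typical nodes and $U''$ on the others. The sum of any set of rows of $U''$ has norm $o(\sqrt n)\|U\|$, and $\sum_iU'_i=-\sum_iU''_i$. Part 1 of Lemma 5.1 and (5.3) give

$$M(U)/N\geqslant M_0(U')+c_0\|U''\|^2-o(1)\|U\|^2\geqslant(c_0-o(1))\|U\|^2.$$

Lemma 2.1 now proves the first assertion.

*Suppose that $Y_X$ is optimal with probability not tending to zero.* Then there is a sequence of graphs that satisfy Lemma 5.1 and have certificates. Apply (2.4), with $u=e_b-e_a$, to the two nodes in part 3 of that lemma. We get

$$\theta_{ab}+(\pi_a-\pi_b)/N\geqslant-o(1)\qquad(a\ne b). \tag{5.4}$$

With the normalization $\pi_k=0$, the vectors $\pi/N$ are therefore bounded.

Let $\bar Q_a$ be the mean of $Q_i/N$ over $V_a$. Averaging (2.4) over pairs in $V_a$ gives $\bar Q_a(u)\geqslant-o(1)|u|^2$. Also, (5.2) holds up to $o(1)$. Hence the forms $\bar Q_a$ are bounded.

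Pass to a convergent subsequence, and define $(\sigma,S)$ from the limits by (5.1). For $B\in\mathscr B$,

$$0\leqslant M(XB)/(nN)\to(\alpha-\beta)F(B).$$

So $S$ is an admissible stress, and (5.4) gives $\Theta\geqslant0$. □

To compare $\Theta$ with the information-theoretic threshold, put

$$\tau=\frac{\alpha-\beta}{\log(\alpha/\beta)},\qquad \rho=\frac{\tau-\beta}{\alpha-\beta}\in(0,\tfrac12),\qquad D_{ab}=\max_{t>0}\big(\psi_{ab}(t)-t\tau(p_a-p_b)\big).$$

The substitution $t=s\log(\alpha/\beta)$ identifies $D_{ab}=D_{ba}$ with the Chernoff–Hellinger divergence. Exact recovery is possible if $\min D_{ab}>1$ and impossible if $\min D_{ab}<1$; see [2] and [10, Theorem 3]. From the definitions,

$$\Lambda_{ab}(-\rho p)=\theta_{ab}-\tau(p_a-p_b)\quad\text{has the sign of }D_{ab}-1. \tag{5.5}$$

**Corollary 5.1.** *Let $p$ be superincreasing. Then $Y_X$ is the unique optimum of (RGP) with high probability in each of the following cases:*

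1. *$\alpha$ is sufficiently large in terms of $p$ and $\alpha/\beta$;*
2. *$\min D_{ab}>1$, and $\alpha/\beta$ exceeds a constant depending only on $p$;*
3. *$\min D_{ab}>1$, $k=3$ and $p_1\geqslant\frac34$.*

**Proof.** We show that $\Theta>0$.

*Case 1.* As $\alpha\to\infty$ with $\alpha/\beta$ fixed, $\Lambda_{ab}(0)/(\alpha-\beta)\to p_a$.

*Case 2.* As $\alpha/\beta\to\infty$, both $\rho$ and $\tau/\alpha$ tend to zero. In particular, $\rho S^*$ becomes admissible. If $a>b$ or $(a,b)=(k-1,k)$, Lemma 3.1 and (5.5) give

$$\Lambda_{ab}(\rho\sigma^*)\geqslant\Lambda_{ab}(-\rho p)>0.$$

The other pairs have $a\leqslant k-2$. Fix $t$ with $p_{k-2}(1-e^{-t})>p_{k-1}$. The Chernoff–Hellinger formula gives $1<D_{k-1,k}\leqslant(\alpha+\beta)p_{k-1}$. Therefore

$$\frac{\Lambda_{ab}(\rho\sigma^*)}\alpha\geqslant\frac{p_{k-2}(1-e^{-t})-p_{k-1}}t-o(1)>0.$$

*Case 3.* Let $S_a(u)=\sum_{b\ne a}(p_b-p_a)u_b^2$, with $-4p_1u_2u_3$ added when $a=1$. This stress has potential $-p$. On $e^\perp$ we have $u_1^2-4u_2u_3=(u_2-u_3)^2$, so $S_a(u)+p_a|u|^2\geqslant0$ for each $a$.

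For $B\in\mathscr B$ write $\eta_{ab}=p_aB_{ab}$, and put $x=\eta_{21}$, $y=\eta_{31}$ and $\delta=\eta_{23}-\eta_{32}$. Then $\eta_{12}=x+\delta$, $\eta_{13}=y-\delta$, and

$$F(B)=\sum_{a\ne b}\Big(\frac{p_b}{p_a}-1\Big)\eta_{ab}^2-4\eta_{12}\eta_{13}.$$

By Cauchy–Schwarz, $\eta_{23}^2/p_2\leqslant\eta_{32}^2/p_3+\delta^2/(p_2-p_3)$. So the terms in $\eta_{23}$ and $\eta_{32}$ sum to at least $-\delta^2$. Dropping the terms $(p_b/p_1)\eta_{1b}^2$, we obtain

$$F(B)\geqslant p_1\Big(\frac{x^2}{p_2}+\frac{y^2}{p_3}\Big)-2(x+y)^2+2\delta(x-y)+\delta^2\geqslant\Big(\frac{p_1}{1-p_1}-3\Big)(|x|+|y|)^2\geqslant0.$$

Since $\rho<\frac12$, the stress $\rho S$ is admissible. Now apply (5.5). □

**Remark 5.1.** Add $Y\geqslant0$ to (RGP), and let $Z_{ij}=\sum_a\langle v_{ia},v_{ja}\rangle$. Then $\operatorname{diag}Z=e$, $e^tZe=|m|^2$, $Z\geqslant0$ and $kZ\succeq ee^t$. Perry and Wein [10, Theorem 2] show that, if $\min D_{ab}>1$, then with high probability $XX^t$ maximizes $\operatorname{trace}AZ$ under these constraints. In that range $w(X)=w^*$ with high probability. So Theorem 5.1 exhibits a true relaxation gap, which the sign constraints close.

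**Remark 5.2.** The restrictions in cases 2 and 3 cannot both be dropped. Let $k=3$ and let $S$ be admissible. Consider the two matrices in $\mathscr B$ whose nonzero off-diagonal $\eta_{ab}$ are

$$\eta_{12}=\eta_{21}=p_2,\quad\eta_{13}=\eta_{31}=p_3,\qquad\text{and}\qquad \eta_{12}=\eta_{23}=-\eta_{13}=\sqrt{p_2p_3}.$$

When their energies are added, the off-diagonal coefficients of $S$ cancel. The sum is nonnegative, and $\sigma_b-\sigma_1\leqslant p_1$, so

$$p_3(\sigma_3-\sigma_2)\leqslant\Big(1-\frac{r_1}{p_1}\Big)\sum_{b=2,3}p_b(\sigma_b-\sigma_1)\leqslant r_1(p_1-r_1).$$

The smallest divergence is $D_{23}$ [10, Proposition 6]. When $D_{23}=1$, (5.5) gives

$$\Lambda_{32}(\sigma)=(\alpha-\beta)\big(\sigma_3-\sigma_2-\rho(p_2-p_3)\big).$$

Thus $\Theta<0$ if $r_1(p_1-r_1)<\rho p_3(p_2-p_3)$. By continuity, this persists slightly above the information-theoretic threshold. An example is $p=(0.51,0.37,0.12)$ with $\alpha=2\beta$.

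## 6. Conclusion

The head of the size vector determines the bound of [14] up to a factor at most the number of sets. For three or more sets, not all singletons, the relaxation certifies all sufficiently separated partitions exactly when the head is the whole vector.

The planted model shows the same division. For fixed superincreasing proportions and large $\alpha/\beta$, the $O(n)$ gangster equations reach the information-theoretic threshold with no sign constraints. For all other proportions with $k\geqslant3$, the planted partition fails to be optimal with high probability, for every $\alpha>\beta>0$. We have not treated the boundary case $\Theta=0$, or planted partitions in which $k$ grows with $n$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $p$, $r_a$ | proportions $m/n$, and $\sum_{b>a}p_b$ |
| $h$, $T$, $q$ | length of the head, the tail, and its normalized proportions |
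| $w(X)$, $w^*$, $\mu_p(G)$ | cut weight, least cut weight, value of (RGP) |
| $d_{ib}$, $w_{ab}$ | weight from node $i$ to $V_b$, and from $V_a$ to $V_b$ |
| $\pi$, $Q_i$, $M$ | a certificate and its quadratic form on $\mathscr U$ |
| $S_a$, $\sigma$, $F$ | a stress, its potential, and its energy on $\mathscr B$ |
| $\Theta$, $D_{ab}$ | threshold function of (RGP), Chernoff–Hellinger divergence |
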